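# On the Complexity of Clustering with Relaxed Size Constraints on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of splitting $n$ points into $k$ clusters so as to minimize the sum of squared Euclidean distances from the centroids, when all cluster sizes must lie in a set $\mathcal M$ given with the instance. The problem is polynomial on the line and NP-hard in the plane. We ask what happens on a circle. For points in convex position we give an exact algorithm using $n^{O(\log k)}$ arithmetic operations, and an FPTAS. Hence this case is not NP-hard unless all of NP is solvable in quasi-polynomial time. On the other hand, for rational points of the unit circle the problem is W[1]-hard with respect to $k$ and, unless FPT = W[1], it has no polynomial time algorithm even when $|\mathcal M|=5$. The exponent $O(\log k)$ cannot be lowered to $o(\log k)$ unless $r$-cliques in graphs of $q$ vertices can be detected in time $f(r)q^{o(r)}$. Without size constraints, the case of convex position is solvable in polynomial time.

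**Keywords:** geometric clustering; cluster size constraints; convex position; quasi-polynomial time; parameterized complexity

## 1 Introduction

The $k$-Means problem asks for a partition of a finite set $X\subset\mathbb R^d$ into $k$ clusters that minimizes the total squared distance of the points from the means of their clusters. On the line, optimal clusters consist of consecutive points. This fact, known as the String Property [15], leads to polynomial algorithms. In the plane the problem is NP-hard [12]. The classical exact algorithm takes $n^{O(kd)}$ time [11]. Recently, Bai, Fomin and Xu [1] reduced the exponent to $O(k/(\log k)^{2/3})$ for $d=2$, and proved W[1]-hardness with respect to $k$ for $d\ge 3$.

Applications often restrict the cardinalities of the clusters. If each of the $k$ sizes is prescribed, the problem is NP-hard already on the line [3]. Goldwurm, Lin and Saccà [8,9] studied *relaxed size constraints*, where each size only has to belong to a given set $\mathcal M$. They showed that this problem, called RSC, is solvable in polynomial time on the line for arbitrary $\mathcal M$. They also showed that in the Euclidean plane it is strongly NP-hard for $\mathcal M=\{2,3\}$, and has no FPTAS unless P = NP.

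Here we ask on which side of this divide the circle lies. Points on a circle represent directions, phases and other periodic data, and they are ordered like points on a line. When distances are measured along the circle and clusters are arcs, unconstrained clustering reduces to dynamic programming on the line [5]. With the Euclidean norm and size constraints, however, an optimal cluster may consist of many separate arcs. We know of no earlier study of this case.

Under standard assumptions, the circle lies on neither side. In Section 3 we solve RSC with $n^{O(\log k)}$ arithmetic operations for all point sets in convex position. We also give an FPTAS for such sets, and a polynomial exact algorithm when sizes are unconstrained. In Section 4 we reduce the search for an $r$-clique in a graph of $q$ vertices to RSC on the unit circle, with $k=2^{r+2}$ and $n=(2^rq)^{O(1)}$. A variant of the reduction uses more clusters but only five admissible sizes. Thus RSC on the circle is not polynomial unless FPT = W[1], and it is not NP-hard unless NP has quasi-polynomial algorithms. Moreover, the order of the exponent of our algorithm is optimal unless Clique is solvable in time $f(r)q^{o(r)}$. As in [1], we state lower bounds directly in terms of Clique and do not assume the Exponential Time Hypothesis.

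The logarithmic exponent comes from parametric shortest paths. Our algorithm uses the doubling argument of Gusfield [10], which was applied to nonlinear path objectives in [14]. The first phase of our reduction is inspired by the lower bounds on the number of parametric shortest paths [4,13,7]. The other phases show that size constraints can force an optimal clustering to trace a path in an arbitrary layered graph.

## 2 Problem definition

We use the $\ell_2$-norm throughout. The *centroid* $C_A$ of a finite non-empty set $A\subset\mathbb R^d$ is its mean, and its *weight* is
$$W(A)=\sum_{a\in A}\|a-C_A\|^2=\min_c\sum_{a\in A}\|a-c\|^2.$$
The weight is monotone under inclusion, and for every $c\in\mathbb R^d$
$$W(A)=\frac1{|A|}\sum_{\{a,b\}\subseteq A}\|a-b\|^2=\sum_{a\in A}\|a-c\|^2-\frac1{|A|}\Big\|\sum_{a\in A}(a-c)\Big\|^2. \tag{1}$$
As in [8], an *$\mathcal M$-clustering* of $X$ is a partition of $X$ into clusters whose sizes belong to $\mathcal M$. Its weight is the sum of the weights of the clusters.

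**Convex RSC Problem.** Given the vertex set $X\subset\mathbb Q^2$ of a convex $n$-gon, an integer $k$ with $1<k<n$ and a set $\mathcal M\subseteq\{1,\dots,n\}$, find an $\mathcal M$-clustering of $X$ with $k$ clusters and minimum weight, or report that none exists.

**Circular RSC** is the special case where $X$ lies on the unit circle. We write $|I|$ for the binary length of an instance $I$.

We need the following standard separation property (compare [3]).

**Lemma 1.** *Let $A,B$ be disjoint clusters such that no exchange of a point of $A$ with a point of $B$ decreases $W(A)+W(B)$. Then their convex hulls are disjoint.*

*Proof.* By (1) with $c=0$, exchanging $a\in A$ and $b\in B$ changes the weight by
$$2\langle a-b,\,C_A-C_B\rangle-\|a-b\|^2\big(1/|A|+1/|B|\big).$$
This is non-negative, so $\langle a,C_A-C_B\rangle>\langle b,C_A-C_B\rangle$ for all $a\in A$ and $b\in B$. □

## 3 Dynamic programming for RSC in convex position

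Let $x_1,\dots,x_n$ be the points of $X$ in their order along the polygon, and let $X[i,j]=\{x_i,\dots,x_j\}$. A clustering is *non-crossing* if there are no indices $a<b<a'<b'$ with $x_a,x_{a'}$ in one cluster and $x_b,x_{b'}$ in another. By Lemma 1, every optimal clustering is non-crossing.

A *run* of a cluster is a maximal set $X[i,j]$ contained in it. In a non-crossing clustering, the points between two successive runs of a cluster form a union of other clusters. Hence no cluster has more than $\min\{k,\max\mathcal M\}$ runs.

Fix a power of two $\rho\ge2$. Let $Z(i,j,h)$ be the minimum weight of a non-crossing $\mathcal M$-clustering of $X[i,j]$ into $h$ clusters, each with at most $\rho$ runs. The value is $\infty$ if there is no such clustering, and $Z(i,i-1,0)=0$.

For $i\le j$ we define a directed graph whose arc costs are affine functions of $c\in\mathbb R^2$. Its nodes are the triples $(t,a,b)$ with $i\le t\le j+1$, $0\le a\le n$ and $0\le b\le k$. For $t\le t'<t''$, an arc goes from node $(t,a,b)$ to node $(t'',\,a+t'-t+1,\,b+b')$ with cost
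$$\sum_{l=t}^{t'}\big(\|x_l\|^2-2\langle x_l,c\rangle\big)+Z(t'+1,t''-1,b'),$$
provided the last term is finite. These costs involve $Z$ only on intervals shorter than $[i,j]$. Let $f_{m,h}(c)$ be the minimum cost of a path with at most $\rho$ arcs from $(i,0,0)$ to $(j+1,m,h-1)$.

**Proposition 2.** *For $i\le j$ and $h\ge1$,*
$$Z(i,j,h)=\min_{m\in\mathcal M}\ \min_{c\in\mathbb R^2}\big(m\|c\|^2+f_{m,h}(c)\big). \tag{2}$$

*Proof.* Along a path, the sets $X[t,t']$ form a cluster $A\ni x_i$ with $m$ points and at most $\rho$ runs. Optimal clusterings of the sets $X[t'+1,t''-1]$ complete $A$ to a clustering of the required kind. The cost of the path plus $m\|c\|^2$ equals $\sum_{x\in A}\|x-c\|^2$ plus the weight of the other clusters. Its minimum over $c$ is therefore the weight of the whole clustering.

Conversely, take a clustering attaining $Z(i,j,h)$ and let $A$ be the cluster of $x_i$. Since there are no crossings, every other cluster lies between two successive runs of $A$ or after the last one. Thus the runs of $A$ define a path, and $c=C_A$ shows that the right-hand side is at most $Z(i,j,h)$. □

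The minimum over $c$ is handled by a two-parameter version of Gusfield's argument [10], which we prove for completeness.

**Lemma 3.** *Consider a simple directed graph with $\nu\ge 2$ nodes and arc costs affine in $c\in\mathbb R^2$, and suppose it is acyclic. With $\nu^{O(\log\rho)}$ arithmetic operations one can compute a list of paths that contains, for every $c$ and every pair of nodes, a cheapest path with at most $\rho$ arcs between them, if one exists.*

*Proof.* For $e=0,\dots,\log_2\rho$ we cover the plane by closed convex polygonal cells. For each cell and each pair of nodes we store a path that is cheapest throughout the cell among those with at most $2^e$ arcs. Empty paths are allowed. For $e=0$ one cell suffices.

Inside a cell of stage $e$, a cheapest path with at most $2^{e+1}$ arcs between two nodes is found among at most $\nu$ concatenations of two stored paths. Over all pairs of nodes, the comparisons between these candidates define at most $\nu^4$ lines. The lines cut the cell into $O(\nu^8)$ cells, and in each of them one candidate per pair is cheapest throughout. So each stage multiplies the number of cells by $O(\nu^8)$ and takes polynomial work per cell. □

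**Theorem 4.** *Convex RSC can be solved with $n^{O(\log k')}$ arithmetic operations on numbers of length polynomial in $|I|$, where $k'=\max\{2,\min\{k,\max\mathcal M\}\}$. Moreover, it admits an FPTAS.*

*Proof.* Let $\rho$ be the least power of two with $\rho\ge k'$, so that the optimum is $Z(1,n,k)$. We fill the table by increasing length of the intervals. If a path has cost $\omega-2\langle S,c\rangle$, then the minimum over $c$ of this cost plus $m\|c\|^2$ is $\omega-\|S\|^2/m$. Thus (2) is evaluated by scanning the list of Lemma 3. Every finite table entry is the weight of a clustering, so all numbers have polynomial length. An optimal clustering is recovered from the minimizing paths.

For the approximation scheme, let $0<\varepsilon\le1$ and $J=\lceil\sqrt{n/\varepsilon}\,\rceil$. Let $\mathcal C$ be the union, over all $x,x'\in X$, of the grids
$$x+\frac{\|x-x'\|_\infty}{J}\,\{-J,\dots,J\}^2.$$
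Given a cluster $A$, choose $x,x'\in A$ maximizing $D=\|x-x'\|_\infty$. Then $W(A)\ge D^2/2$, and some $c\in\mathcal C$ satisfies $\|c-C_A\|^2\le D^2/(2J^2)$. By (1),
$$\sum_{a\in A}\|a-c\|^2=W(A)+|A|\,\|c-C_A\|^2\le(1+\varepsilon)W(A).$$
Now restrict $c$ to $\mathcal C$ in (2). The proof of Proposition 2 shows that the new recurrence minimizes $\sum_A\min_{c\in\mathcal C}\sum_{a\in A}\|a-c\|^2$ over the same clusterings. Hence it yields a $(1+\varepsilon)$-approximation. Since $|\mathcal C|=O(n^3/\varepsilon)$, it needs only polynomially many shortest path computations with fixed costs. □

Without size constraints, the number of runs is bounded by a constant.

**Proposition 5.** *For $\mathcal M=\{1,\dots,n\}$, Convex RSC is solvable in polynomial time.*

*Proof.* Let $A$ be a cluster of an optimal solution with $|A|\ge3$. A *gap* is a non-empty set of vertices lying between two cyclically consecutive points $a,a'$ of $A$. Every gap contains a whole cluster $B$.

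The exterior angles of the polygon sum to $2\pi$. So, for all gaps but at most three, the exterior angles at the vertices of the gap sum to at most $\pi/2$. Every vertex of such a gap sees $aa'$ under an angle of at least $\pi/2$, and hence $C_B$ lies in the disc with diameter $aa'$. Moving $a$ to $B$ cannot improve the solution, so
$$\|a-C_A\|\le\|a-C_B\|\le\|a-a'\|,$$
and likewise for $a'$. Thus $aa'$ is a longest side of the triangle $aC_Aa'$, whose angle at $C_A$ is then at least $\pi/3$. This can happen for at most six sides of the convex hull of $A$. Therefore $A$ has at most nine gaps and ten runs, and we may take $\rho=16$. □

## 4 Hardness of RSC on the circle

We now reduce Clique, which is W[1]-complete [6], to the following problem.

**Decision Circular RSC Problem.** Given an instance $(X,k,\mathcal M)$ of Circular RSC and a rational $\lambda$, decide whether some $\mathcal M$-clustering of $X$ into $k$ clusters has weight at most $\lambda$.

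The idea is as follows. Suppose the points of $X$ sum to zero and one cluster must contain almost all of them. The weight of that cluster is then an increasing affine function of $W(B)$, where $B$ is the set of remaining points. We confine $B$ to a very short arc, which behaves like a line. On this arc the size constraints force the cluster boundaries to trace a path in a graph. The term $W(B)$ contributes minus the square of a sum taken along this path, and this single non-local term suffices to encode Clique.

Fix a simple graph $G$ on the vertex set $\{1,\dots,q\}$ and an integer $r\ge2$. Put $N=2^r-1$. The reduction has five phases.

### 1) From cliques to paths

A *layered graph* $\Gamma$ has layers $V_0,\dots,V_{N+1}$ with $|V_0|=|V_{N+1}|=1$, and its arcs go from one layer to the next. Nodes carry integer weights $\alpha(v)$, equal to zero in the first and last layer. Arcs carry integer weights $w(e)$. From now on, a *path* always goes from $V_0$ to $V_{N+1}$. Its *value* is
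$$\mathrm{val}(\pi)=w(\pi)-\alpha(\pi)^2,$$
where $w(\pi)$ and $\alpha(\pi)$ are the sums of the weights along $\pi$.

**Lemma 6.** *In time $(2^rq)^{O(1)}$ one can build a layered graph that has at least one path and in which all paths have non-negative value. Some path has value $0$ if and only if $G$ has an $r$-clique.*

*Proof.* Write each $i\in\{1,\dots,N\}$ as $i=2^{j-1}(2a+1)$. We call $j$ the *type* of $i$ and $\epsilon_i=(-1)^a$ its *sign*. The set $I_j$ of indices of type $j$ has $2^{r-j}$ elements.

For $z\in\{1,\dots,q\}^N$, let $\bar z_j$ and $\mathrm{Var}_j$ be the mean and variance of $z$ on $I_j$. Type $j$ is *consistent* if $z$ is constant on $I_j$. This constant is meant to be the $j$-th vertex of the clique.

We use the running sums $S_l=\sum_{i\le l}\epsilon_iz_i$ as a register whose unwanted contents cancel, in the spirit of [2]. If $i$ has type greater than $j$, the indices $i^\pm=i\pm2^{j-1}$ belong to $I_j$, and we put
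$$p_{ij}=\epsilon_i\big(z_{i^+}S_{i^+-1}-z_{i^-}S_{i^-}\big).$$
The indices strictly between $i^-$ and $i^+$ are $i$ itself and, for each $h<j$, exactly $2^{j-h}$ indices of type $h$, with alternating signs. Hence
$$p_{ij}=\bar z_j\,z_i\qquad\text{whenever types }1,\dots,j\text{ are consistent.} \tag{3}$$

Let $\Theta=6r^2N^3q^2$ and $\theta_j=2^r\Theta^{r-j}$, and define
$$\alpha(z)=\sum_j\theta_j\bar z_j,\qquad w_0(z)=\sum_j\frac{\theta_j^2}{|I_j|}\sum_{i\in I_j}z_i^2+2\sum_{j<j'}\frac{\theta_j\theta_{j'}}{|I_{j'}|}\sum_{i\in I_{j'}}p_{ij}.$$
Then
$$w_0(z)-\alpha(z)^2=\sum_j\theta_j^2\,\mathrm{Var}_j+2\sum_{j<j'}\theta_j\theta_{j'}\Big(\frac1{|I_{j'}|}\sum_{i\in I_{j'}}p_{ij}-\bar z_j\bar z_{j'}\Big). \tag{4}$$
If all types are consistent, (4) vanishes by (3). Otherwise let $h$ be the least inconsistent type, so that $\mathrm{Var}_h\ge1/N^2$. The brackets with $j<h$ vanish by (3). Every other bracket has absolute value at most $3Nq^2$, and for it $\theta_j\theta_{j'}\le\theta_h^2/\Theta$. So (4) is at least
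$$\theta_h^2\big(1/N^2-3r^2Nq^2/\Theta\big)>0.$$

For $1\le l\le N$, let $u_l=z_{2^{\lfloor\log_2l\rfloor}}$. Let $w_1(z)$ count the indices $l$, other than powers of two, for which $\{z_l,u_l\}$ is not an edge of $G$. The types occurring strictly between $2^{j'-1}$ and $2^{j'}$ are exactly $1,\dots,j'-1$. Therefore $w_0(z)+w_1(z)-\alpha(z)^2\ge0$, with equality exactly when all types are consistent and $\bar z_1,\dots,\bar z_r$ are pairwise adjacent.

It remains to represent the vectors $z$ by paths. For $1\le l\le N$, layer $V_l$ consists of the integer triples $(z,S,u)$ with $1\le z,u\le q$ and $|S|\le Nq$. The node of $V_0$ is $(1,0,1)$. An arc joins $(z,S,u)\in V_{l-1}$ to $(z',S+\epsilon_lz',u')\in V_l$, where $u'=z'$ if $l$ is a power of two and $u'=u$ otherwise. All nodes of $V_N$ are joined to $V_{N+1}$. Paths now correspond bijectively to vectors $z$, and the path of $z$ visits the nodes $(z_l,S_l,u_l)$.

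The function $\alpha(z)$ is an integer combination of the $z_l$. Since $S_{l-1}=S_l-\epsilon_lz_l$, the function $w_0(z)$ is an integer combination of the terms $z_l^2$ and $z_lS_l$. Thus both $\alpha$ and $w_0+w_1$ are sums of integer node weights. We move the weights of the second kind to the arcs entering each node. All weights have $O(r\log(Nq))$ bits. □

### 2) Layout of the layered graph

A size constraint can only test the difference between two positions. We therefore represent the nodes of $\Gamma$ by integers and its arcs by admissible differences. A *layout* of $\Gamma$ consists of:

- a finite set $\Delta$ of even integers, and finite sets $\Lambda_0,\dots,\Lambda_{L+1}$ of positive even integers;
- indices $0=t_0<t_1<\dots<t_{N+1}=L+1$;
- for each $i$, a bijection $\beta:V_i\to\Lambda_{t_i}$ such that $\beta(u)<\beta(v)$ implies $\alpha(u)\le\alpha(v)$.

A *route* is a sequence $(b_t)_{t_i\le t\le t_{i+1}}$ with $b_t\in\Lambda_t$ and all differences $b_{t+1}-b_t$ in $\Delta$. We require two conditions.

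a) For $u\in V_i$ and $v\in V_{i+1}$, there is exactly one route from $\beta(u)$ to $\beta(v)$ if $(u,v)$ is an arc, and none otherwise.

b) Every route has a *marked pair* $(t,b_t)$, with $t_i<t<t_{i+1}$, that belongs to no other route.

By a), the paths of $\Gamma$ correspond bijectively to the sequences $(b_0,\dots,b_{L+1})$ with $b_t\in\Lambda_t$ and all differences in $\Delta$.

**Lemma 7.** *In polynomial time one can compute a layout with $L=2N+1$, and also a layout with $\Delta=\{0,4,6\}$. In both, $L$ and the absolute values of all elements of $\Delta$ and the $\Lambda_t$ are polynomial in the number of nodes of $\Gamma$.*

*Proof.* For the first layout, number the nodes and arcs together from $1$ to $\nu$, listing the nodes by non-decreasing $\alpha$. Give the $i$-th object the label $\beta=2(i+2\nu i^2)$. For $i\ne j$, the difference of the two labels determines $i-j$ and $i^2-j^2$, and hence the ordered pair $(i,j)$.

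Put $t_i=2i$ and $\Lambda_{2i}=\beta(V_i)$, and let $\Lambda_{2i+1}$ consist of the labels of the arcs leaving $V_i$. Let $\Delta$ consist of the numbers $\beta(e)-\beta(u)$ and $\beta(v)-\beta(e)$ for all arcs $e=(u,v)$. The routes are exactly the triples $(\beta(u),\beta(e),\beta(v))$, and we mark their middle elements.

For the second layout we use the differences $\{0,2,3\}$ and double all numbers at the end. Label the nodes by $10,20,30,\dots$, ordering them by layer and then by $\alpha$. The *track* of an arc $(u,v)$ is the increasing sequence formed by $\beta(u)+2$, the integers of $[\beta(u)+4,\beta(v)-4]$ congruent to $1,4,6$ or $9$ modulo $10$, and $\beta(v)-2$. Its consecutive terms differ by $2$ or $3$.

Concatenate the tracks of all arcs leaving $V_i$, with a blank after each track. Create one index $t$ between $t_i$ and $t_{i+1}$ for each entry of this list. The set $\Lambda_t$ consists of $\beta(V_i\cup V_{i+1})$ together with that entry, unless it is a blank.

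Consider residues modulo $10$. A route standing at a node label $\beta(u)$ can only stay there or step to the first term of a track leaving $u$. From a term of a track it can only step to the next term or, from the last term, to the head of the arc. No track in the list leaves $V_{i+1}$, so every route uses exactly one track. This gives a), and marking the first term of each track gives b). □

### 3) A sequence of points on the line

Fix either layout, and write $\Lambda_0=\{b_0\}$ and $\Lambda_{L+1}=\{b_{L+1}\}$. Let $g$ be the least integer that exceeds $L$, the absolute values of all elements of $\Delta$ and the $\Lambda_t$, and a sufficiently large absolute constant. Let $\Omega\ge1$ be the largest absolute value of a weight of $\Gamma$. Put
$$m=g^8,\qquad \eta=\frac{g^5}{m^2},\qquad \delta=\frac1{m^2\Omega},\qquad \kappa=\frac1{2m^2-1}.$$
Each arc $e$ has a parameter $\tau_e\in[-\eta,\eta]$, to be fixed in phase 4. All constants hidden in the $O$-notation below are absolute. In particular, they do not depend on these parameters.

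For $1\le t\le L$ we define four functions on $\{0,\dots,g\}$.

- Let $\tau_t(b)=\tau_e$ if $(t,b)$ is the marked pair of the route of $e$, and $\tau_t(b)=0$ otherwise.
- Let $\chi_t(b)=0$ if $b\in\Lambda_t$, and $\chi_t(b)=1$ otherwise.
- If $t=t_i$, let $\xi_t$ be a non-decreasing function with integer values in $[-\Omega,\Omega]$ such that $\xi_t(\beta(v))=\alpha(v)$ for $v\in V_i$. For all other $t$, let $\xi_t=0$.
- Finally, let
$$\sigma_t(b)=\frac{(3b-g)^2+\chi_t(b)}{4m}+\tau_t(b).$$

We have $\sigma_t(b)=O(g^2/m)$. The second differences of $\sigma_t$ are at least $(18-2)/(4m)-4\eta>0$. Also, $\sigma_t(0)$ and $\sigma_t(g)$ do not depend on the parameters.

We now define a non-decreasing sequence $Y$ of rationals, whose repeated values count as different points. It starts with a *heavy core* of $m^2+g-b_0$ points at position $5$. Then, for $t=1,\dots,L$, it continues with:

- the group $P_t$ of the $g$ points $6t+\sigma_t(i)-\sigma_t(i-1)$, for $1\le i\le g$;
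- a *light core* of $m-g$ points at $6t+1$;
- the group $Q_t$ of the $g+1$ points $6t+3+\delta\xi_t(i)$, for $0\le i\le g$;
- a *heavy core* of $m^2$ points at $6t+5$, with $b_{L+1}$ additional points if $t=L$.

Put
$$K=2L+1,\qquad T=|Y|-L,\qquad \mathcal M_0=\{m\}\cup\{m^2+g+d: d\in\Delta\}.$$
A *selection* is a family of $K$ disjoint clusters $B_1,\dots,B_K$ of $Y$, with sizes in $\mathcal M_0$, whose union $B$ has $T$ points. The other $L$ points are *discarded*. The *cost* of a selection is
$$F=\sum_{h=1}^KW(B_h)+\kappa W(B). \tag{5}$$
Since $Y$ has diameter $6L$, we have $W(B)\le W(Y)\le W(B)+L(6L)^2$. Hence, for every selection,
$$\kappa W(B)=\kappa W(Y)+O(g^3/m^2). \tag{6}$$

We call a selection *regular* if each cluster contains one whole core and, for $1\le t\le L$, there are integers $0\le b_t\le g$ and $d_t\ge0$ such that:

- the first $b_t$ points of $P_t$ join the core at $6t-1$, and the others join the core at $6t+1$;
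- the first $b_t$ points of $Q_t$ join the core at $6t+1$, the next $d_t$ are discarded, and the others join the core at $6t+5$.

The light clusters of a regular selection have size $m$. Setting $d_0=1$, the heavy cluster at $6t+5$ has size
$$m_t=m^2+g+(b_{t+1}-b_t)+(1-d_t),\qquad 0\le t\le L. \tag{7}$$
Thus every path of $\Gamma$ gives a regular selection with all $d_t=1$, which we call a *path selection*.

**Lemma 8.** *Some selection of minimum cost is regular.*

*Proof.* We first show that some optimal selection has clusters made of consecutive points of $Y$. Suppose the points are distinct. Exchanges between clusters do not change $B$, so by Lemma 1 the clusters of an optimal selection span disjoint intervals. Suppose a discarded point $y$ lies between two points $a,a'\in B_h$. The function
$$s\mapsto(s-C_{B_h})^2+\kappa(s-C_B)^2$$
is strictly convex, so it is smaller at $y$ than at one of $a,a'$. Replacing that point by $y$ decreases (5), a contradiction. If there are repeated values, add $i\varepsilon$ to the $i$-th point and let $\varepsilon\downarrow0$. There are finitely many selections, so the claim follows by continuity.

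Fix such an optimal selection. We compare it with a path selection, which exists by Lemma 6. The path selection keeps $gL$ points of the groups $P_t$ and $gL$ points of the groups $Q_t$. Their squared distances from their cores are $1+O(g^2/m)$ and $4+O(1/m^2)$, respectively. By (6), the optimal selection therefore satisfies
$$\sum_hW(B_h)\le5gL+O(g^4/m)=O(g^2). \tag{8}$$

Say that a cluster is *centred* at a core if its centroid is at distance less than $1$ from it. Cores are at distance at least $2$ from each other, so a cluster is centred at no more than one core. By (8), all but $O(g^2)$ of the core points lie in a cluster centred at their own core. Each core has at least $m-g$ points, so some cluster is centred at it. There are $K$ cores and $K$ clusters, so this correspondence is a bijection.

The groups contain $O(g^2)$ points in all. Hence each cluster differs from its core by $O(g^2)$ points. In particular, the clusters of the light cores have size exactly $m$.

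For $y\in B$, let $c(y)$ be the position of the core at which its cluster is centred. In each cluster, $\sum(y-c(y))=O(g^3)$. So (1) gives
$$\sum_hW(B_h)=\sum_{y\in B}(y-c(y))^2+O(g^7/m).$$
Let $\hat y$ be the integer nearest to $y$. Replacing each $y$ by $\hat y$ in the differences on the right changes the sum by $O(g^5/m)$. By (8), the integer $\sum_{y\in B}(\hat y-c(y))^2$ is at most $5gL+O(1/g)$, and hence at most $5gL$.

The squared distance from $\hat y$ to a nearest core is $0$ for core points, $1$ for points of $P_t$ and $4$ for points of $Q_t$. Over all of $Y$, these values sum to $5gL+4L$. Only $L$ points are discarded. So all of them belong to the groups $Q_t$, and $c(y)$ is a core nearest to $\hat y$ for every other point. Since the clusters consist of consecutive points and the light ones have size $m$, the selection is regular. □

### 4) Cost of the selections

Consider a regular selection. Write the points of $P_t$ as $6t+u_i$. The sum of their squared distances from their cores is
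$$\sum_{i\le b_t}(1+u_i)^2+\sum_{i>b_t}(1-u_i)^2=\sum_i(1+u_i^2)-2\sigma_t(0)-2\sigma_t(g)+4\sigma_t(b_t),$$
and only the last term depends on the selection.

Let $U_t$ be the sum of $(y-c(y))^2-4$ over the kept points of $Q_t$. Let $R_t$ and $R'_t$ be the sums of $y-c(y)$ over the clusters at $6t+1$ and $6t+5$, respectively. Then $U_t=O(g/m^2)$, $R'_t=O(g)$, and
$$R_t=3b_t-g+\sigma_t(g)-\sigma_t(b_t)+\delta\sum_{i<b_t}\xi_t(i)=3b_t-g+O(g^2/m).$$
Applying (1) to each cluster, with $c$ at its core, we obtain
$$\sum_hW(B_h)=C_1+\sum_{t=1}^L\Big(\frac{\chi_t(b_t)}m+4\tau_t(b_t)\Big)+\sum_{t=0}^LE_t. \tag{9}$$
Here $C_1$ is the same for all regular selections, $E_0=-(R'_0)^2/m_0$, and
$$E_t=\frac{(3b_t-g)^2-R_t^2}{m}+U_t-\frac{(R'_t)^2}{m_t}\qquad(1\le t\le L).$$
Every $E_t$ is $O(g^3/m^2)$. The sums over $P_t$ and $P_{t+1}$ telescope, so $E_t$ depends only on $b_t$, $d_t$, $b_{t+1}$, $\tau_t(b_t)$ and $\tau_{t+1}(b_{t+1})$, where we set $\tau_0=\tau_{L+1}=0$.

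**Lemma 9.** *For every choice of the parameters, some selection of minimum cost is a path selection.*

*Proof.* By (6) and (9), the cost of a regular selection is
$$C_1+\kappa W(Y)+\frac1m\sum_t\chi_t(b_t)+O(g^6/m^2).$$
The error term is $O(g^{-2})/m$, and path selections have $\sum_t\chi_t(b_t)=0$. Hence the optimal selection of Lemma 8 has $b_t\in\Lambda_t$ for all $t$.

All $b_t$ and all elements of $\Delta$ are even, so by (7) every $d_t$ is odd. As $d_1+\dots+d_L=L$, all $d_t$ equal $1$. Then (7) gives $b_{t+1}-b_t\in\Delta$ for all $t$. □

We now choose the parameters so that the cost of a path selection reproduces the value of its path. Put $\gamma=\kappa\delta^2/T$.

**Lemma 10.** *In polynomial time one can compute rational parameters $\tau_e\in[-\eta,\eta]$ and a rational $C$ such that the selection of every path $\pi$ has cost $F(\pi)$ with*
$$|F(\pi)-C-\gamma\,\mathrm{val}(\pi)|\le\gamma/4.$$

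*Proof.* The selection of $\pi$ discards the points $6t+3+\delta\xi_t(b_t)$, and $\sum_t\xi_t(b_t)=\alpha(\pi)$. Put
$$\Sigma=\sum_{y\in Y}y-\sum_{t=1}^L(6t+3).$$
This number does not depend on the parameters, and $\Sigma/T=O(g)$. The points of $B$ sum to $\Sigma-\delta\alpha(\pi)$. So (1) with $c=0$ gives
$$\kappa W(B)=C_2+\sum_{t=1}^LE'_t-\gamma\,\alpha(\pi)^2, \tag{10}$$
where $C_2$ does not depend on $\pi$ and
$$E'_t=\kappa\Big(2\delta\xi_t(b_t)\big(\Sigma/T-6t-3\big)-\delta^2\xi_t(b_t)^2\Big)=O(g/m^4).$$

Set $E'_0=0$. For an arc $e$ leaving $V_i$, evaluate the following expression on its route, with all $d_t=1$:
$$\psi_e=4\tau_e+\sum_{t_i\le t<t_{i+1}}(E_t+E'_t).$$
By condition b), the only parameter occurring in it is $\tau_e$. Thus $\psi_e$ is an explicit polynomial in $\tau_e$ of degree at most two, with rational coefficients, and $\psi_e(\tau)=4\tau+O(g^4/m^2)$ on $[-\eta,\eta]$. Since $|\gamma w(e)|\le m^{-4}$, we have
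$$\psi_e(-\eta)<\gamma w(e)<\psi_e(\eta).$$
By bisection, separately for each arc, we find a rational $\tau_e$ with
$$|\psi_e(\tau_e)-\gamma w(e)|\le\frac{\gamma}{4(N+1)}.$$
A quadratic polynomial bounded by $5\eta$ on $[-\eta,\eta]$ has derivative $O(1)$ there, so $O(\log(N/\gamma))$ steps suffice.

Once all parameters are fixed, put $C=C_1+C_2$. By (9) and (10),
$$F(\pi)=C+\sum_{e\in\pi}\psi_e(\tau_e)-\gamma\,\alpha(\pi)^2.$$
Every path has $N+1$ arcs, and the claim follows. □

Values of paths are integers. So Lemmas 6, 9 and 10 give
$$\min F\le C+\gamma/4\ \text{ if $G$ has an $r$-clique},\qquad \min F\ge C+3\gamma/4\ \text{ otherwise}. \tag{11}$$

### 5) Definition of $X$, $k$, $\mathcal M$ and $\lambda$

Put $n=2m^2T$ and $H=n-T$, so that $T/H=\kappa$. Let $\zeta=\gamma/n^4$. The map
$$\varphi(s)=\Big(\frac{1-s^2}{1+s^2},\ \frac{2s}{1+s^2}\Big)$$
sends rationals to rational points of the unit circle, and
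$$\|\varphi(s)-\varphi(s')\|^2=\frac{4(s-s')^2}{(1+s^2)(1+s'^2)}. \tag{12}$$

Let $y_1\le y_2\le\dots$ be the points of $Y$, which all lie in $[0,n]$. Let $Y'$ be the set of the distinct points $y'_i=\varphi(\zeta y_i+i\zeta^2)$. Let $X^+$ consist of $Y'$ and the *padding points* $\varphi(1/2+j/n)$, for $1\le j\le n/2-|Y|$. We define
$$X=X^+\cup(-X^+),\qquad k=K+1,\qquad \mathcal M=\mathcal M_0\cup\{H\},$$
$$\lambda=H-\frac{T^2}H+4\zeta^2\Big(C+\frac\gamma2\Big).$$
The set $X^+$ lies in the first quadrant. So $X$ consists of $n$ distinct points, and their sum is zero.

**Lemma 11.** *The set $X$ has an $\mathcal M$-clustering into $k$ clusters of weight at most $\lambda$ if and only if $G$ has an $r$-clique.*

*Proof.* We have $k\max\mathcal M_0<n<2H$. So every $\mathcal M$-clustering into $k$ clusters has exactly one cluster $A$ of size $H$. The other clusters $B_1,\dots,B_K$ have sizes in $\mathcal M_0$, and their union $B$ has $T$ points.

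Let $S$ be the sum of the points of $B$, so that the points of $A$ sum to $-S$. All points have norm $1$. By (1), $W(A)=H-\|S\|^2/H$ and $W(B)=T-\|S\|^2/T$. Hence the weight of the clustering is
$$H-\frac{T^2}H+F',\qquad\text{where } F'=\sum_hW(B_h)+\kappa W(B).$$
We must decide whether $F'\le4\zeta^2(C+\gamma/2)$ is possible.

Suppose $B$ is contained neither in $Y'$ nor in $-Y'$. Then $B$ meets both $X^+$ and $-X^+$, or it contains a padding point or the opposite of one. By (12), in each case $B$ contains two points at distance at least $1/n$. So
$$F'\ge\frac{\kappa}{2n^2}\ge\frac1{2n^3}.$$
On the other hand, by (1) the cost (5) is a non-negative combination of squared distances whose coefficients sum to at most $n$. Thus every selection costs at most $n^3$. Since values of paths are non-negative, Lemma 10 gives $C+\gamma/2\le n^3+1$. Therefore $4\zeta^2(C+\gamma/2)=O(n^{-5})$, and the clustering has weight greater than $\lambda$.

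By symmetry, it remains to consider $B\subseteq Y'$. These clusterings correspond bijectively to the selections of $Y$. By (12),
$$\|y'_i-y'_j\|^2=4\zeta^2\big((y_i-y_j)^2+O(n^2\zeta)\big).$$
Hence
$$F'=4\zeta^2\big(F+O(n^3\zeta)\big)=4\zeta^2\big(F+O(\gamma/n)\big),$$
and the statement follows from (11). □

**Theorem 12.** *The following hold for Decision Circular RSC, with $\mathcal M$ part of the instance.*

*i) The problem is W[1]-hard with respect to the parameter $k$.*

*ii) If it is solvable in time $f(k)|I|^{o(\log k)}$ for a computable $f$, then $r$-Clique on graphs of $q$ vertices is solvable in time $f'(r)q^{o(r)}$ for a computable $f'$.*

*iii) Unless FPT = W[1], it is not solvable in polynomial time, even on instances with $|\mathcal M|=5$.*

*iv) It is not NP-hard, unless every problem in NP is solvable in quasi-polynomial time.*

*Proof.* With either layout of Lemma 7, we have $g=(2^rq)^{O(1)}$ and $n=g^{O(1)}$. All numbers have length polynomial in $n$ and $\log\Omega$. So the reduction takes time $(2^rq)^{O(1)}$, and it is correct by Lemma 11.

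The first layout gives $k=2L+2=2^{r+2}$, which proves i). An algorithm as in ii) would then decide Clique in time $f(2^{r+2})(2^rq)^{o(r)}$, which proves ii).

The second layout gives
$$\mathcal M=\{m,\ m^2+g,\ m^2+g+4,\ m^2+g+6,\ H\}.$$
A polynomial algorithm for these instances would decide Clique in time $(2^rq)^{O(1)}$, which proves iii). Finally, iv) follows from Theorem 4. □

## 5 Conclusions

With the Euclidean norm, clustering with relaxed size constraints on a circle, or in convex position, can be solved with $n^{O(\log k)}$ arithmetic operations. The exponent has optimal order unless Clique is solvable in time $f(r)q^{o(r)}$. If FPT ≠ W[1] and NP is not contained in quasi-polynomial time, the problem is therefore strictly harder than on the line and strictly easier than in the plane.

The difficulty is due to the size constraints, by Proposition 5. By Theorem 4, it also requires both unbounded cluster sizes and very accurate solutions.

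We do not know whether fewer than five admissible sizes suffice for hardness. We also leave open whether the problem is polynomial when $\mathcal M$ is an interval, a case that covers balanced and capacitated clustering. Our reduction does not apply to it, because the parity argument of Lemma 9 needs holes in $\mathcal M$. The $\ell_1$-norm would need different arguments, since both Lemma 1 and the reduction rely on identity (1).
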